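# LIST REPLICABLE BANDITS WITH LOGARITHMIC REGRET ON EVERY ARM: $2^{\Theta(k^{2/3})}$ TRACES FOR $\delta=1/T$ AND LONG HORIZONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A $k$-armed bandit algorithm is $(\ell,\delta)$-*list replicable* (Chen et al., 2025) if, on each instance, some $\ell$ sequences of arms (traces) carry probability $1-\delta$. We ask how small $\ell$ can be for an algorithm that keeps the guarantee behind UCB and phased elimination: with probability $1-\delta$, every arm with gap $\Delta$ is played at most $\Lambda/\Delta^2$ times. Let $\Lambda$ be at least a large constant times the usual value $\ln(k\ln T/\delta)$. We show that an algorithm exists with
$$\ln\ell=O\Big(\ln k+k/\sqrt\Lambda+\big(k^2\ln(1/\delta)/\Lambda\big)^{1/3}\Big).$$
For $\delta\le10^{-3}$ and sufficiently long horizons $T$, we prove that the second term is necessary, and that the third is necessary up to a factor logarithmic in $\Lambda/\ln(1/\delta)$. In particular, when $\delta=1/T$, $\Lambda$ is a large constant times $\ln T$, and $T$ is large in terms of $k$, the optimal list size is $2^{\Theta(k^{2/3})}$. The previous bounds were $k$ and $2^k$. In the same regime, bounding only the total regret by $O(\sum_i\ln T/\Delta_i)$ still forces $2^{\Omega(\sqrt k)}$ traces.

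## 1 INTRODUCTION

An experiment is easier to trust if repeating it produces the same course of events. Adaptive experiments rarely have this property, since noise in early observations changes later decisions. Several formal notions of replicability now address this kind of instability (Impagliazzo et al., 2022; Dixon et al., 2023; Chase et al., 2023).

For Multi-Armed Bandits (MAB), Chen et al. (2025) measure instability by the number of traces that an algorithm is likely to produce. They show that phased elimination has only $2^k$ likely traces, whatever the horizon. A random elimination threshold reduces this to $O(k/\delta)$, at the cost of about $(k/\delta)^2$ times more samples before an arm is discarded. Their lower bound is $k$, so it leaves open whether the extra samples are needed.

These samples matter. In a clinical trial, they count the patients who receive an inferior treatment. Classical algorithms play an arm with gap $\Delta$ only $O(\ln T/\Delta^2)$ times, which is the optimal order (Lai & Robbins, 1985; Auer et al., 2002). This raises our question: *how many traces are needed if no arm may be played much more often than its gap warrants?*

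A rough calculation predicts the answer. Suppose that an arm with gap $\Delta$ may be played $\Lambda/\Delta^2$ times. The decision to stop playing it involves a threshold, and a random gap lies within relative distance $\epsilon$ of a threshold with probability about $\epsilon$. So about $k\epsilon$ decisions are close calls. Noise reverses each with probability about $e^{-\Lambda\epsilon^2}$. All $2^{k\epsilon}$ outcomes must be listed if $k\epsilon\cdot\Lambda\epsilon^2\le\ln(1/\delta)$. For $\Lambda\approx\ln(1/\delta)$, this gives $2^{k^{2/3}}$ traces.

There are two obstacles to a proof. A lower bound must cover algorithms that postpone decisions and make them jointly. An upper bound must cover instances that place every gap on a threshold. We overcome the first by hiding the gaps at random, widely separated scales, and the second by letting each threshold depend on all earlier decisions.

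## 2 PRELIMINARIES

An instance has $k\ge2$ arms with rewards in $[0,1]$ and a known horizon $T\ge3$. Arm $i$ has mean $\mu_i$ and gap $\Delta_i=\mu^*-\mu_i$, where $\mu^*=\max_j\mu_j$. The *trace* is the sequence of arms played, and $N_i$ is the number of plays of arm $i$. The regret is $R_T=\sum_iN_i\Delta_i$. Throughout, $\delta\le1/4$ and
$$\lambda=\ln(1/\delta).$$
The letters $c$ and $C$ denote sufficiently small and sufficiently large positive absolute constants.

**Definition 2.1** (Chen et al., 2025). *An algorithm is $(\ell,\delta)$-list replicable if every instance has a set of at most $\ell$ traces, called its list, that contains the algorithm's trace with probability at least $1-\delta$.*

**Definition 2.2.** *An algorithm is $(\Lambda,\delta)$-gap-adaptive if on every instance, with probability at least $1-\delta$, all suboptimal arms satisfy $N_i\le\Lambda/\Delta_i^2$.*

On this event, arm $i$ contributes at most $\Lambda/\Delta_i$ to the regret, and $R_T\le\sum_i\sqrt{\Lambda N_i}\le\sqrt{\Lambda kT}$. We write $\ell^*$ for the least $\ell$ such that some algorithm is both $(\ell,\delta)$-list replicable and $(\Lambda,\delta)$-gap-adaptive.

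We view the rewards of each arm as a tape that is read in order. We may assume that a randomized algorithm draws each action, with fresh randomness, from a distribution determined by the history.

**Lemma 2.3** (Change of measure). *Under $P$ and $P'$, let the tape entries be independent Bernoulli variables with means in $[1/4,3/4]$. Let $E$ be determined by the algorithm's randomness and a fixed set of entries. Let $D$ be the sum over these entries of the squared differences of their means under $P$ and $P'$. Then*
$$P'(E)^2\le e^{6D}P(E)\qquad\text{and}\qquad|P'(E)-P(E)|\le2\sqrt D .$$

Indeed, for one entry with means $p$ and $p'$, both the $\chi^2$ and the KL divergence are at most $6(p-p')^2$. The claims follow from the Cauchy–Schwarz and Pinsker inequalities.

## 3 OUR CONTRIBUTIONS

Section 5 gives an elimination algorithm whose thresholds depend on its history (Theorem 5.1). Section 6 gives a lower bound for all gap-adaptive algorithms, including randomized ones (Theorem 6.1). Together they determine the order of the exponent of the optimal list size in two regimes.

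**Corollary 3.1.** *Let $\delta=1/T$ and $\Lambda=C_1\ln T$, where $C_1$ is any sufficiently large constant. If $T$ is large enough in terms of $k$ and $C_1$, then $\ln(2\ell^*)=\Theta(k^{2/3})$. The implied constants depend only on $C_1$.*

A horizon doubly exponential in $k$ suffices. Already for $T\ge k^{C'k}$, with $C'$ depending on $C_1$, we obtain $\ln(2\ell^*)=\Omega((k/\ln\ln T)^{2/3})$.

**Corollary 3.2.** *Fix $\delta\le10^{-3}$. If $C\ln(k\ln T/\delta)\le\Lambda\le(k/\ln k)^2$ and $\ln T\ge Ck\ln(k\Lambda)$, then $\ln(2\ell^*)=\Theta(k/\sqrt\Lambda)$. The implied constants depend only on $\delta$.*

The two theorems also give the price of a list of size $k^{O(1)}$. Such a list is attainable with $\Lambda=O(k^2\lambda+\ln\ln T)$. Under the hypotheses of Theorem 6.1(b), it requires $\Lambda=\Omega(k^2\lambda/\ln^5k)$. Thus the factor $k^2$ in the sample cost of the random-threshold algorithm is needed up to logarithms, while its polynomial dependence on $1/\delta$ is not.

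Section 7 shows that a bound on the total regret alone already forces a superpolynomial list when $\delta=1/T$ and $T$ is large.

## 4 RELATED WORK

List replicability was introduced by Dixon et al. (2023) and Chase et al. (2023). Zhang et al. (2025) study it in reinforcement learning. Shared-seed replicability (Impagliazzo et al., 2022) has been studied for bandits by Esfandiari et al. (2023), Komiyama et al. (2024), and Deb & Banerjee (2026). Those works concern instance-dependent regret, but they do not limit the number of traces across seeds.

The closest work is Chen et al. (2025). If surviving arms are played only as often as the confidence intervals require, their Algorithm 1 has $\ell=2^k$ and $\Lambda=O(\ln(k\ln T/\delta))$. Their Algorithm 2 has $\ell=O(k/\delta)$, with $\Lambda$ larger by a factor $O(k^2/\delta^2)$. They also prove that sublinear regret requires $\ell\ge k$ when $\delta\le1/(k+1)$.

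Chen et al. (2026) show that estimating $k$ coin biases with a list of size $\ell$ multiplies the sample complexity by $\tilde\Theta(k/\ln\ell)$. By Corollary 3.2, the corresponding factor for gap-adaptive bandits is its square. The proof in Section 7 adapts their combination of geometry and change of measure, together with the volume argument of Vander Woude et al. (2024). Our main lower bound uses a different, sequential argument.

Rounding adaptive queries on shifted grids is an established idea (see Hoza & Klivans, 2018). So is the use of sums $\sum_\tau P(\tau)^\alpha$ to count likely outcomes (Arıkan, 1996).

## 5 MULTI-ARM BANDITS: UPPER BOUND

### 5.1 ELIMINATION WITH HISTORY-DEPENDENT THRESHOLDS

The algorithm keeps a string $\sigma$ that records its decisions. It reads thresholds from a fixed *table* $\theta$. The entry $\theta(\sigma,b)\in[0,1)$ depends only on the *key* $(\sigma,b\bmod5)$, where $b$ is the batch number. Once two runs disagree, they use unrelated thresholds, so an instance cannot be near the thresholds of many runs at once.

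---

**Algorithm 1:** Elimination with history-dependent thresholds

**Input:** Horizon $T$, arms $[k]$, parameter $\Lambda$, table $\theta$

Set $n\leftarrow\lfloor\Lambda/324\rfloor$, $\mathcal A\leftarrow[k]$, and $\sigma\leftarrow$ the empty string.

**for** $b=1,2,\dots$ (halting after $T$ plays) **do**

1. Play each $i\in\mathcal A$, in increasing order, $3n4^b$ times. Let $X_i,Y_i,Z_i$ be $2^b$ times the averages of the three thirds of these rewards.
2. *Alarm query.* If $\max_{\mathcal A}X_i-\min_{\mathcal A}X_i<1+\theta(\sigma,b)$, go to the next batch. Otherwise append $b\bmod5$ to $\sigma$.
3. *Level query.* Set $H\leftarrow\lfloor\max_{\mathcal A}Y_i+\theta(\sigma,b)\rfloor$ and append $H\bmod2$ to $\sigma$.
4. *Removal queries.* For each $i\in\mathcal A$ in increasing order, remove $i$ if $Z_i-H<-2-\theta(\sigma,b)$. Append each answer to $\sigma$ before the next query.

**end**

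---

### 5.2 ANALYSIS

**Theorem 5.1.** *If $\Lambda\ge C\ln(k\ln T/\delta)$, there is a table for which Algorithm 1 is $(\Lambda,\delta)$-gap-adaptive and $(\ell,\delta)$-list replicable with*
$$\ln\ell\le C\left(\ln k+\frac k{\sqrt\Lambda}+\Big(\frac{k^2\lambda}\Lambda\Big)^{1/3}\right).$$

We analyze the *clipped run*. It never halts, and it clips each of $X_i,Y_i,Z_i$ to within $1/8$ of $2^b\mu_i$. Its trace consists of its first $T$ plays. At most $\ln T$ batches finish by time $T$. By Hoeffding's inequality, the real and clipped traces differ with probability at most $6k\,e^{-n/32}\ln T\le\delta/2$.

Write $d_i=2^b\Delta_i$. The next two lemmas are proved in Appendix A.1.

**Lemma 5.2.** *In every batch of the clipped run, all active arms have $d_i<9$, and no arm with $d_i<1/2$ is removed. If all active arms have $d_i<1/2$, there is no alarm.*

An arm that is last active in batch $b$ is played at most $4n4^b\le324n/\Delta_i^2$ times. This proves gap-adaptivity.

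Call arm $i$ *critical* in a batch if $1/2\le d_i<9$. Each arm is critical in at most five batches, and these are consecutive. Hence a run has at most $15k$ queries whose answers are not forced. Random thresholds make most of these nearly deterministic, and one choice of thresholds works for all instances.

**Lemma 5.3.** *For each $\alpha\in(0,1/2]$ there is a table such that, on every instance, the law $P$ of the clipped trace satisfies*
$$\sum_\tau P(\tau)^\alpha\le S:=Ck^4\exp\big(45k/\sqrt{\alpha n}\big).$$

List the traces with $P(\tau)\ge q:=(\delta/2S)^2$. The other traces have total probability at most $Sq^{1-\alpha}\le\delta/2$. The list has at most $Sq^{-\alpha}\le2S^2e^{2\alpha\lambda}$ members, so
$$\ln\ell\le O(\ln k)+\frac{90k}{\sqrt{\alpha n}}+2\alpha\lambda .$$
Take $\alpha=\min\{1/2,(k/(\lambda\sqrt n))^{2/3}\}$. If $\alpha<1/2$, the last two terms are $O((k^2\lambda/n)^{1/3})$. Otherwise $\lambda=O(k/\sqrt n)$, and both are $O(k/\sqrt n)$. This proves Theorem 5.1.

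## 6 MULTI-ARM BANDITS: LOWER BOUND

The lower bound needs gap-adaptivity only at constant confidence.

**Theorem 6.1.** *Let $\delta\le10^{-3}$ and $\Lambda\ge\lambda$. Suppose that an algorithm is $(\ell,\delta)$-list replicable and $(\Lambda,10^{-3})$-gap-adaptive on Bernoulli instances.*

*(a) If $\ln T\ge Ck\ln(k\Lambda)$, then*
$$\ln(2\ell)\ge c\max\left\{\frac k{\sqrt\Lambda},\ \Big(\frac{k^2\lambda}{\Lambda\ln^2(8\Lambda)}\Big)^{1/3}\right\}.$$

*(b) If $\ln T\ge Ck\ell\ln(k\Lambda)$, then also*
$$\ln(2\ell)\ge c\Big(\frac{k^2\lambda}{\Lambda\ln^2(8\Lambda/\lambda)}\Big)^{1/3}.$$

The proof has three steps. Step (1) forces the algorithm to respond to the gaps one arm at a time. Step (2) finds many gaps at which this response is uncertain. Step (3) perturbs the instance adaptively, so that the trace spreads out while the algorithm's view keeps the same distribution. The lemmas are proved in Appendix A.2.

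**Step (1): gaps at random scales.** Put $\xi=10^{-3}$ and $m=k-1$. Set
$$(W,U)=(1,\ k/\xi^2)\ \text{ for part (a)},\qquad (W,U)=(\lambda,\ k\ell/\xi^2)\ \text{ for part (b)}.$$
In (b) we may assume $\delta\le\xi^8$. Otherwise $\lambda\le56$, so $\ln(8\Lambda)\le3\ln(8\Lambda/\lambda)$ and (a) implies (b).

For a parameter $\epsilon\in(0,1]$, let
$$G=\lceil\xi^{-2}k(8\Lambda)^{11}\rceil,\qquad M=\Big\lceil\frac{4\ln(8\Lambda)}\epsilon\Big\rceil,\qquad\Delta(u,x)=\frac{\xi e^{-\epsilon x}}{2\sqrt{kG^u}} .$$
The hypothesis on $T$ gives $T\ge G^{U+2}$. Since $\epsilon M\le5\ln(8\Lambda)$, all $u\in[U]$ and $x\in[M]$ satisfy
$$G^u\le\Lambda/\Delta(u,x)^2\le G^{u+1}.\tag{1}$$

Arm $k$ has mean $1/2$. Each arm $i\le m$ independently receives a uniform *scale* $u_i\in[U]$ and a uniform *position* $x_i\in[M]$. Its mean is $1/2-\Delta_i$, where $\Delta_i=\Delta(u_i,x_i)$.

Arm $i\le m$ *opens* when it is selected for the $(G^{u_i}+1)$-th time. Let $V_i$ be its number of plays at the next opening of another arm, or at time $T$ if there is none. Given the scales, these quantities are functions of the trace.

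The *delayed environment* replaces the first $G^{u_i}$ rewards of each arm $i\le m$ by fair coins. This change has $D\le\xi^2/4$ in Lemma 2.3, so it alters every probability by at most $\xi$. In this environment, a position has no effect until its arm opens.

**Lemma 6.2.** *For the random instance in the delayed environment, each arm $i\le m$ opens and satisfies $W/8<V_i\Delta_i^2\le\Lambda$ with probability at least $0.99$.*

**Step (2): uncertain responses.** The *state* at the opening of arm $i$ consists of all scales, the history before the opening reward, and the positions of the arms that opened earlier. Let $\nu_x$ be the law of $V_i$ in the delayed environment, given this state and $x_i=x$. This law does not depend on the positions of unopened arms.

Call $x$ *tracked* if $\nu_x$ gives probability at least $1/2$ to $\{v:W/8<v\Delta(u_i,x)^2\le\Lambda\}$. Call the state *regular* if at least half of the positions are tracked. Call a law *spread* if it gives no value probability above $7/8$.

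**Lemma 6.3.** *In a regular state, the following hold.*

*(i) There are disjoint pairs $\{x,x+1\}$, each with $(\nu_x+\nu_{x+1})/2$ spread, that cover at least a fraction $p=\epsilon/(4\ln(8\Lambda/W))$ of $[M]$.*

*(ii) If $\epsilon=1/(32\sqrt\Lambda)$, then $\nu_x$ is spread for at least a fraction $p=\epsilon/8$ of the positions.*

**Step (3): an adaptive perturbation.** Let $s=\lceil\ln(16\ell)/\ln(8/7)\rceil$, so that $21\le s=O(\ln(2\ell))$. We define a process $Q$ in two versions, one for each part of Lemma 6.3.

Draw a *nominal* instance as above, and run the algorithm in the delayed environment. When arm $i$ opens, assign it an *actual* position $x_i'$, which governs its rewards from then on. States refer to actual positions. By default $x_i'=x_i$. If the state is regular and fewer than $s$ arms have been marked, proceed as follows.

- *Version (i).* Fix the pairs of Lemma 6.3(i) as a function of the state. If $x_i$ belongs to a pair, mark arm $i$ and draw $x_i'$ uniformly from that pair.
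- *Version (ii).* If $\nu_{x_i}$ is spread, mark arm $i$.

Given everything that has happened before the opening, $x_i$ is uniform, and hence so is $x_i'$. Therefore **the scales, the history and the actual positions have the same joint law as in the unperturbed delayed environment**. In particular, Lemma 6.2 continues to hold for the actual gaps.

**Lemma 6.4.** *In either version, if $mp\ge4s$, then with $Q$-probability at least $3/4$ the trace lies outside the list of the nominal instance.*

*Proof of Theorem 6.1.* First use version (ii), with $\epsilon=1/(32\sqrt\Lambda)$. No position is changed, so the trace leaves the list with probability at most $\delta+\xi$. Lemma 6.4 gives $m\epsilon/8<4s$, so $s\ge ck/\sqrt\Lambda$.

Now use version (i), with $\epsilon=\sqrt{\lambda/(1000s\Lambda)}$, and suppose that $mp\ge4s$. Write $\Delta_i$ for the nominal gaps. Let $E$ be the event that the trace is outside the nominal list and that $N_i\le8\Lambda/\Delta_i^2$ for all $i\le m$.

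Actual and nominal gaps differ by a factor of at most $e$. So Lemma 6.4 and gap-adaptivity give $Q(E)\ge3/4-2\xi\ge1/2$. Let $P$ be the process that draws the nominal instance and runs the algorithm on it, without delay or perturbation. Then $P(E)\le\delta$.

Stop both processes just before any play that would violate a count bound in $E$. This does not change the probability of $E$. Condition on the nominal instance and on the coins used to choose actual positions, which $P$ ignores. The reward means under $Q$ are then functions of the history. They differ from those under $P$ only on delayed rewards and on the at most $s$ marked arms. On a marked arm, the difference is at most $2\epsilon\Delta_i$. The chain rule for the stopped processes gives
$$\mathrm{KL}(Q\|P)\le6\big(\xi^2/4+s\cdot8\Lambda\cdot4\epsilon^2\big)\le\xi+\lambda/5 .$$
Data processing for the event $E$ gives $\mathrm{KL}(Q\|P)\ge\lambda/2-\ln2$. These bounds are incompatible, since $\lambda\ge6.9$.

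Hence $mp<4s$. Substituting $p$ and $\epsilon$ yields
$$s^3\ge \frac{c\,k^2\lambda}{\Lambda\ln^2(8\Lambda/W)}.$$
The two choices of $W$ give (a) and (b). $\square$

## 7 TOTAL REGRET

A bound on total regret lets an algorithm overplay some arms. The list must still be large.

**Theorem 7.1.** *For every $\kappa\ge1$ there is $c_\kappa>0$ with the following property. Suppose that an algorithm is $(\ell,\delta)$-list replicable and that, on every Bernoulli instance, $R_T\le\kappa\lambda\sum_{i:\Delta_i>0}1/\Delta_i$ with probability at least $1-\delta$. If $T\ge k\lambda/c_\kappa$, then*
$$\ln(2\ell)\ge c_\kappa\min\{\sqrt k,\lambda\}.$$

For $\delta=1/T$ and large $T$, this gives $2^{\Omega(\sqrt k)}$ traces. The proof, in Appendix A.3, shows that each trace is both likely and acceptable on only a small set of gap vectors. Many of these sets must come close to a single instance.

## 8 CONCLUSION

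For $\delta=1/T$ and long horizons, logarithmic regret on every arm costs $2^{\Theta(k^{2/3})}$ traces. If only the total regret is bounded, our results place the exponent between $\sqrt k$ and $k^{2/3}$, and we do not know its order. A logarithmic gap also remains when $\Lambda$ is much larger than $\lambda$. Our lower bounds concern guarantees that hold with high probability rather than in expectation. Finally, the table comes from the probabilistic method, and we have no efficient construction of it.

**Remark about UCB.** Chen et al. (2025) ask how UCB should be modified to become list replicable. For $T\ge k$, UCB with a suitable confidence bonus is $(O(\ln T),1/T)$-gap-adaptive. Any modification that keeps this guarantee needs $2^{\Omega(k^{2/3})}$ traces at $\delta=1/T$ once $T$ is large.

## A APPENDIX

### A.1 PROOFS OF SECTION 5

*Proof of Lemma 5.2.* In the first batch, all $d_i\le2$. Suppose that an optimal arm is active and that all active arms have $d_i<9$. Write $y=2^b\mu^*$.

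The range of the $X_i$ is within $1/4$ of $\max_{\mathcal A}d_i$. So there is no alarm if this maximum is below $1/2$, and there is an alarm if it is at least $9/2$.

After an alarm, $|H-y|<9/8$. Each removal threshold $H-2-\theta$ therefore lies in $(y-33/8,\ y-7/8)$. An arm with $d_i<1/2$ has $Z_i>y-5/8$ and stays. An arm with $d_i\ge9/2$ has $Z_i\le y-35/8$ and is removed. Thus both assumptions hold in the next batch. $\square$

*Proof of Lemma 5.3.* Put $\eta=1/(8k)$. For the analysis, subtract the even integer $2\lfloor2^{b-1}\mu^*\rfloor$ from $X_i,Y_i,Z_i$ and $H$ in batch $b$. This changes neither the removals nor the record. The clipped averages of arms with $d_i<9$ now lie in $[-10,3]$.

**Finitely many types.** The laws on $[-10,3]$ can be partitioned into $e^{O(k^2)}$ cells of Wasserstein-1 diameter at most $\eta/(2k)$. To do so, record the distribution function on a grid of spacing $\gamma=c/k^2$, with its values rounded to multiples of $\gamma$. There are $e^{O(1/\gamma)}$ such monotone sequences. Two distribution functions with the same sequence have $L^1$ distance $O(\gamma)$, and this is their Wasserstein-1 distance.

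An instance has at most $5k$ batches in which some arm is critical. Its *type* lists the following data for each of these batches, in order:

- the residue $b\bmod5$;
- for each arm, whether $d_i<1/2$, $1/2\le d_i<9$, or $d_i\ge9$;
- for each arm with $d_i<9$, the cell containing the law of its clipped average.

The number $K$ of types satisfies $\ln K=O(k^4)$. Fix one representative instance of each type.

**A tree for each type.** Call a batch *live* for an active set if the worst active arm is critical. This property is determined by the type. By Lemma 5.2, the clipped run has no alarm in any other batch, and it removes only critical arms.

Given a type and a table, form a binary tree of queries. Its nodes are the alarm and level queries of live batches, and the removal queries of critical arms. All other queries receive their forced answers. The depth is at most $15k$.

The statistic at a node $v$ is $\max X_i-\min X_i$, $\max Y_i$, or $Z_i-H$, where $H$ is fixed by the path to $v$. Let $c_v$ be its mean on the representative instance. The answer changes when the statistic crosses a threshold. Alarm and removal queries have one threshold, and level queries have thresholds spaced one apart. Let $r_v$ be the distance from $c_v$ to the nearest threshold.

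The *default* child of $v$ corresponds to the answer at $c_v$, and its edge has weight $1$. The other child corresponds to crossing the nearest threshold, and its edge has weight
$$w_v=\exp\big(-\alpha n(r_v-\eta)_+^2/2\big).$$
Let $\Phi_v$ be the sum, over the leaves below $v$, of the product of the weights on the path from $v$ to the leaf.

**The tree controls every instance of its type.** On such an instance, the statistic at $v$ has mean within $\eta$ of $c_v$. This follows by coupling the averages arm by arm. A level statistic takes values in an interval of length $1/4$, so it stays within $1/4+\eta<1/2$ of $c_v$. Hence the clipped run follows a path in the tree, and its leaf determines its trace.

Each query uses fresh rewards. Group them by their index within the relevant third of the batch. There are $n4^b$ independent groups, and changing one group moves the statistic by at most $2^{1-b}/n$. By McDiarmid's inequality, a deviation of $t$ from the mean in a given direction has probability at most $e^{-nt^2/2}$. So the non-default answer has conditional probability at most $w_v^{1/\alpha}$. Since $t\mapsto t^\alpha$ is subadditive,
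$$\sum_\tau P(\tau)^\alpha\le\Phi_{\rm root}.$$

**A random table.** Choose the entries independently and uniformly. We claim that no key repeats along a path, and that the two subtrees of a node read disjoint sets of keys.

At level and removal queries, the two children append different symbols to the record. At an alarm query, the record stays unchanged only if there is no alarm. For a fixed active set, there are at most five live batches, and they are consecutive. Their residues are therefore distinct, so these alarm queries read different keys and append different symbols. This proves the claim.

Given the entries read by the ancestors of $v$, the distance $r_v$ has density at most $2$. Hence
$$\mathbb E\,w_v\le2\eta+\sqrt{2\pi/(\alpha n)}\le\zeta:=2\eta+3/\sqrt{\alpha n}.$$

Let $v$ have depth $15k-h$. We show by induction on $h$ that, under the same conditioning,
$$\mathbb E\,\Phi_v^j\le j!\,(1+\zeta)^{hj}\qquad\text{for all integers }j\ge0.$$
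This is clear at a leaf. Otherwise $\Phi_v=\Phi'+w_v\Phi''$, where $\Phi'$ and $\Phi''$ are independent once the entry at $v$ is also fixed. Expand the power, apply the induction hypothesis, and use $w_v\le1$. This gives
$$\mathbb E\,\Phi_v^j\le j!\,(1+\zeta)^{(h-1)j}\sum_{i=0}^j\mathbb E\,w_v^i\le j!\,(1+\zeta)^{(h-1)j}(1+j\zeta)\le j!\,(1+\zeta)^{hj}.$$

Put $B=(1+\zeta)^{15k}\le\exp(4+45k/\sqrt{\alpha n})$. Summing the moments gives $\mathbb E\exp(\Phi_{\rm root}/2B)\le2$. Thus $\Phi_{\rm root}>2B\ln(4K)$ has probability at most $1/(2K)$. By a union bound, some table satisfies $\Phi_{\rm root}\le2B\ln(4K)\le S$ for all types. $\square$

### A.2 PROOFS OF SECTION 6

*Proof of Lemma 6.2.* We bound three failure events in the environment without delay.

*The count is too large.* The event $V_i\Delta_i^2>\Lambda$ has probability at most $\xi$, by gap-adaptivity.

*The arm does not open.* Fix the instance, and raise the mean of arm $i$ to $1/2+g$, where $g=\xi/(2\sqrt{G^{u_i}})$. With probability at least $1-\xi$, the other arms together now receive at most $k\Lambda/g^2\le G^{u_i+1}$ plays. Arm $i$ then opens, because $T\ge G^{U+2}$. Whether it opens depends on only the first $G^{u_i}$ entries of its tape, whose means changed by at most $2g$. By Lemma 2.3, it fails to open in the original instance with probability at most $3\xi$.

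*The count is too small.* Let $F$ be the event that arm $i$ opens and $V_i\le W/(8\Delta_i^2)$. Let $P$ be the law of the run on the instance, and let $P^\circ$ be its law when the mean of arm $i$ is replaced by $1/2$. The event $F$ depends on at most $W/(8\Delta_i^2)$ entries of tape $i$, so
$$P(F)\le\sqrt{e^{3W/4}P^\circ(F)}.$$

Fix the scales and positions of the other arms. Then $P^\circ$ does not depend on $(u_i,x_i)$. On $F$, by (1), the count of arm $i$ lies in $(G^{u_i},G^{u_i+1}]$ at the opening of another arm or at time $T$. A given trace has at most $m$ such times. It can therefore belong to $F$ for at most $m$ values of $u_i$.

In part (a), it follows that the average of $P^\circ(F)$ is at most $m/U\le\xi^2$. By Jensen's inequality, the average of $P(F)$ is at most $2\xi$.

In part (b), consider the list of the instance defining $P^\circ$. Except with probability $\ell m/U\le\xi$ over $u_i$, the event $F$ contains no trace of this list. Then $P^\circ(F)\le\delta$, and so $P(F)\le\delta^{1/8}\le\xi$. The average of $P(F)$ is again at most $2\xi$.

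The three events have total probability at most $6\xi$. The delay adds at most $\xi$, and $7\xi<0.01$. $\square$

*Proof of Lemma 6.3.* Write $g_x=\Delta(u_i,x)$ and $\beta=\ln(8\Lambda/W)/\epsilon$. Then $2\le\beta\le M/4$. If $x$ is tracked and $\nu_x(v)>1/2$, then
$$W/8<vg_x^2\le\Lambda.\tag{2}$$
For a fixed $v$, at most $1+\beta/2\le\beta$ positions satisfy (2).

(i) Link $x$ and $x+1$ if some $v$ has probability above $3/4$ under both $\nu_x$ and $\nu_{x+1}$. For an unlinked pair, the average of the two laws is spread.

The links divide $[M]$ into runs. All links in a run involve the same $v$, so a run contains at most $\beta$ tracked positions. Hence there are at least $M/(2\beta)-1\ge M/(4\beta)$ unlinked pairs. Keep those whose first element has the more common parity. They are disjoint and cover at least $M/(4\beta)=pM$ positions.

(ii) Let $\Sigma$ be the set of positions with a spread law. The sets $J_v=\{x:\nu_x(v)>7/8\}$ partition the remaining positions.

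Suppose that $J_v$ contains a tracked position. Put $z=\max J_v$ and $y=\sqrt{\Lambda/v}\,/g_z$. By (2), $y\ge1$, and every tracked $x\in J_v$ satisfies $g_z\le g_x\le yg_z$. So $J_v$ has at most $1+(\ln y)/\epsilon\le y/\epsilon$ tracked positions.

Now take a position $x$ with $z<x\le z+\lceil y\rceil$. Then $g_z-g_x\le2y\epsilon g_z=2\epsilon\sqrt{\Lambda/v}$. The event $V_i=v$ depends on at most $v$ entries of tape $i$, so Lemma 2.3 gives
$$|\nu_x(v)-\nu_z(v)|\le4\epsilon\sqrt\Lambda=1/8 .$$
Thus $3/4<\nu_x(v)\le7/8$, and $x\in\Sigma$.

These ranges of positions are disjoint for different $v$. If a range is cut short by the end of $[M]$, then $\nu_M(v)>3/4$. This happens for at most one $v$, whose set $J_v$ has at most $\beta$ tracked positions. Counting all tracked positions gives
$$M/2\le|\Sigma|+\beta+|\Sigma|/\epsilon .$$
Hence $|\Sigma|\ge\epsilon M/8$. $\square$

*Proof of Lemma 6.4.* In a state that is not regular, the conclusion of Lemma 6.2 fails with conditional probability at least $1/4$. So each arm opens in a regular state with probability at least $0.96$. By Markov's inequality, there are at least $m/2$ regular openings with probability at least $0.92$.

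Until $s$ marks have been made, each regular opening produces a mark with conditional probability at least $p$. The probability of having at least $m/2$ regular openings but fewer than $s$ marks is therefore at most $\Pr[\mathrm{Bin}(\lceil m/2\rceil,p)<s]$. This binomial has mean at least $2s\ge42$, so Chebyshev's inequality bounds the probability by $0.1$. Thus $s$ arms are marked with probability at least $0.82$.

Now condition on the whole nominal instance, and fix a trace $\tau$. When arm $i$ is marked, the conditional law of $V_i$, before $x_i'$ is chosen, is spread. The extra conditioning does not affect this, because $V_i$ does not depend on the positions of unopened arms.

For the trace to equal $\tau$, the count $V_i$ must take the single value determined by $\tau$ and the scales. Whether it does is settled by the next opening. By successive conditioning, the probability that the trace is $\tau$ and $s$ arms are marked is at most $(7/8)^s\le1/(16\ell)$.

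Summing over the nominal list, the trace lies outside it with probability at least $0.82-1/16>3/4$. $\square$

### A.3 PROOFS OF SECTION 7

*Proof of Theorem 7.1.* Put $m=k-1$ and $a=10^{-5}/\kappa$. Choose $c_\kappa\le1/4$ small enough that the hypothesis gives $T>2\kappa\lambda k/a^2$. We may assume $\ln(2\ell)<\lambda/4$. Lemma 2.3 then has the following consequence.

$(\ast)$ If a trace has probability at least $1/(2\ell)$, and the entries it reads are changed with $D\le\lambda/12$, then its probability remains above $\delta$.

Give arm $k$ mean $1/2$, and give arm $i\le m$ mean $1/2-x_i$. Let $x$ range over the cube $[a,1/8]^m$, whose side is $\omega=1/8-a\ge1/16$. For a trace $\tau$ with counts $N_i$, let $\mathcal C_\tau$ be the set of $x$ in the cube at which $\tau$ has probability at least $1/(2\ell)$ and
$$\sum_{i\le m}N_ix_i\le\kappa\lambda m/a .$$
These finitely many closed sets cover the cube, since $1-2\delta\ge1/2$.

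**Every arm is played often.** If $x\in\mathcal C_\tau$, then $N_ix_i^2\ge\lambda/48$ for every $i\le m$. Otherwise, raise the mean of arm $i$ to $1/2+x_i$. By $(\ast)$, the trace $\tau$ still has probability above $\delta$, so it must obey the regret bound in the new instance. All other arms now have gaps at least $a$, so $a(T-N_i)\le\kappa\lambda m/a$. Since $N_i<\lambda/a^2$, this contradicts the lower bound on $T$.

**Each set is small.** Let $I=\{i\le m:N_i\ge\lambda/(192a^2)\}$. On $\mathcal C_\tau$ we have $x_i>2a$ for $i\notin I$, and $\sum_{i\in I}x_i\le192\kappa am$.

If $|I|\le m/2$, the first condition gives $\mathrm{vol}(\mathcal C_\tau)\le\omega^m(1-8a)^{m/2}$. If $|I|>m/2$, the second condition and the formula for the volume of a simplex give
$$\mathrm{vol}(\mathcal C_\tau)\le\omega^m(384e\kappa a/\omega)^{|I|}\le\omega^m2^{-m/2}.$$
In both cases, $\mathrm{vol}(\mathcal C_\tau)^{1/m}\le\omega(1-4a)$.

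**Many sets approach one instance.** Put $h=a/\sqrt{12\kappa m}$. The Brunn–Minkowski inequality states that $\mathrm{vol}(A+B)^{1/m}\ge\mathrm{vol}(A)^{1/m}+\mathrm{vol}(B)^{1/m}$ for nonempty compact sets in $\mathbb R^m$. It gives
$$\sum_\tau\mathrm{vol}\big(\mathcal C_\tau+[-h,h]^m\big)\ge\omega^m\Big(1+\frac{2h}{\omega(1-4a)}\Big)^m\ge(\omega+2h+8ah)^m .$$
All the enlarged sets lie in a cube of side $\omega+2h\le1$ inside $(0,1/4]^m$. Hence some gap vector $z$ belongs to at least $(1+8ah)^m$ of them.

For each corresponding trace, moving from a nearby point of $\mathcal C_\tau$ to $z$ has $D\le h^2\sum_{i\le m}N_i\le\lambda/12$. By $(\ast)$, each of these traces has probability above $\delta$ at $z$, so it belongs to the list of $z$. Therefore
$$\ln\ell\ge m\ln(1+8ah)\ge4amh\ge c_\kappa\sqrt k,$$
after decreasing $c_\kappa$ if necessary. $\square$
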